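\documentclass[12pt]{article}
\usepackage[margin=20truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{notation}[definition]{Notation}
\newtheorem{example}[definition]{Example}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\idv}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Dseq}{\Delta^{\mathrm{seq}}_{n,\eps}}
\newcommand{\Dnon}{\Delta^{\mathrm{non}}_{n,\eps}}
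\newcommand{\Dfwd}{\Delta^{\mathrm{fwd}}_{n,\eps}}

\title{Sequential sampling thresholds for mean functions of Sobolev-type Gaussian processes under small noise asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a Gaussian process on $[0,1]$ with known covariance operator $\eps^2\K$ and mean $\K\mu$, where $\mu$ is an unknown measure of total variation at most one. When the Cameron--Martin space is of Sobolev type with order $H+1/2$, we find the exact order of the smallest Le Cam distance between the whole path and $n$ sequentially chosen linear measurements. For signed measures it vanishes if and only if $n\eps^{1/H}\to\infty$. For positive measures the condition is $n\eps^{\gamma}\to\infty$, where $\gamma=(2H+1)/(2H(H+1))$. Two stages of point samples attain this smaller threshold, and no nonadaptive scheme does. For fractional Brownian motion and positive measures, we also find the critical exponent when the samples must be taken in time order. It equals $2$ for $(\sqrt5-1)/4\le H\le1/2$ and $\gamma$ otherwise, so it jumps from $2$ to $4/3$ as the Hurst index passes $1/2$.
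\begin{description}
\item[Keywords:] Gaussian process; mean function; small noise; Le Cam distance; sequential design; fractional Brownian motion.
\item[MSC2020:] 62B15; 62L05; 60G15; 60G22.
\end{description}
\end{abstract}

\section{Introduction}

Likelihood theory for the mean of a Gaussian process is simplest when the whole path is available, but data consist of finitely many values. The smaller the noise, the finer the features of the mean that the path reveals. The number of samples needed to replace the path therefore grows as the noise vanishes, and we ask how fast it must grow.

Kobayashi, Nishiwaki, Shimizu and Takaoka \cite{KNST} study the model
\begin{equation}\label{eq:model}
X^\eps_t=\K\mu(t)+\eps Z_t,\qquad \K\mu(t)=\int_T K(t,x)\,\mu(dx),\qquad t\in T=[0,1],
\end{equation}
where $Z$ is centered Gaussian with known covariance $K$ and $\mu$ is a finite signed measure. With continuous observation they estimate $\mu$ over compact, possibly infinite-dimensional sets. With $n$ samples they treat a fixed smooth finite-dimensional family $\{\mu_\theta\}$. Their estimator is then as efficient as the continuous-time maximum likelihood estimator, provided that
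\begin{equation}\label{eq:rate}
\eps^{-1}\|K^n-K\|_{L^\infty}\to0,
\end{equation}
where $K^n$ is the step function that agrees with $K$ on the grid. For Lipschitz $K$ and a uniform grid, $n\eps\to\infty$ is enough. Their information criterion is justified under \eqref{eq:rate} with $\eps^{-2}$ in place of $\eps^{-1}$.

We determine how far this absence of information loss extends from one parametric family to the class $\K\mu$ itself. The loss is measured by the Le Cam distance \cite{LeCam}, which covers all decision problems with bounded loss at once, and the samples may be chosen sequentially.

The closest earlier results concern designs fixed in advance. Brown and Low \cite{BL} proved the equivalence of regression and white noise, and Brown and Zhang \cite{BZ} showed that it fails at smoothness $1/2$. Schmidt-Hieber \cite{SH} treated fractional noise through a condition on the Cameron--Martin distance from the mean to the span of the functions $K(\cdot,i/n)$. He also noted that equivalence fails on the family $\{K(\cdot,x)\}$ for Brownian noise with $\eps=n^{-1/2}$. Dette and Kroll \cite{DK} treated Gauss--Markov noise. The choice of a design for a \emph{known} regression function $\K\mu$ goes back to Sacks and Ylvisaker \cite{SY}. In noiseless recovery and quadrature, adaption is known to help on nonsymmetric convex classes such as monotone functions; see Novak \cite{Novak} and Krieg, Novak and Ullrich \cite{KNU}. We know of no earlier determination of the Le Cam distance for sequential sampling of a Gaussian path.

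Let us describe the results. Suppose that the Cameron--Martin space is of Sobolev type with order $H+1/2$ (Assumption \ref{as:sob}), and put
\[
\gamma=\frac{2H+1}{2H(H+1)}.
\]
Consider the measures with total variation at most $1$ and negative mass at most $r$. Theorem \ref{thm:seq} shows that the best Le Cam distance attainable with $n$ sequential measurements has order
\[
\min\bigl\{1,\ (n\eps^{\gamma})^{-H}+r\,(n\eps^{1/H})^{-H}\bigr\}.
\]
The lower bound allows arbitrary continuous linear measurements, and the upper bound uses two batches of point samples. For the Wiener process the conditions are $n\eps^2\to\infty$ for signed measures and $n\eps^{4/3}\to\infty$ for positive ones. In neither case can any sampling scheme succeed under $n\eps\to\infty$ alone. This does not contradict \cite{KNST}, where the finite-dimensional family stays fixed as $\eps\to0$.

The exponent $4/3$ has a simple explanation. A positive measure can have $k=\eps^{-2/3}$ atoms of mass $1/k$, none of which can be located more accurately than $1/k$. The samples cannot be aimed at these atoms, and they miss a part of the mean with squared norm of order $1/(kn)$. This is $o(\eps^2)$ exactly when $n\eps^{4/3}\to\infty$.

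A second batch requires going back in time. Our second result concerns \emph{forward} schemes, whose sampling times increase. For fractional Brownian motion (fBm) and positive measures, Theorem \ref{thm:fwd} identifies the critical exponent as
\begin{equation}\label{eq:Gamma}
\Gamma=\begin{cases}\max\{2,\gamma\},&0<H\le1/2,\\ \gamma,&1/2<H<1.\end{cases}
\end{equation}
That is, $n\eps^{\Gamma}\to\infty$ is necessary, and $n\ge\eps^{-\Gamma-\eta}$ is sufficient for every $\eta>0$. With Wiener noise an atom of $\mu$ arrives without warning, and forward sampling gains nothing in order over a uniform grid. For $H\ne1/2$ an approaching atom bends the mean in advance. Other positive mass can conceal this bending, and the main work is to show that it can do so only to a limited extent.

Section \ref{sec:pre} fixes the notation. Section \ref{sec:main} contains the two theorems and their proofs. Section \ref{sec:ex} gives examples and the comparison with \eqref{eq:rate}. The appendices supply the estimates for $\K$ and the statistical tools.

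\section{Preliminaries}\label{sec:pre}

\subsection{Notations and Definitions}

\begin{notation}
Let $M(T)$ be the space of finite signed measures on $T$, and write $\ip{\mu,f}=\int f\,d\mu$. For $0\le r\le1$ put
\[
M_r=\{\mu\in M(T):\ \|\mu\|_{\TV}\le1,\ \mu^-(T)\le r\}.
\]
Thus $M_1$ is the unit ball and $M_0$ is its positive part.
\end{notation}

\begin{notation}
The process $Z$ has continuous paths. Its Cameron--Martin space is $\HH$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$, so that $(\K\nu,f)=\ip{\nu,f}$ for $f\in\HH$. The law of $X^\eps=h+\eps Z$ is $P_h$. Expectation is written $\E_h$, or $\E_\mu$ when $h=\K\mu$. We put $d_{\TV}(P,Q)=\sup_B|P(B)-Q(B)|$.
\end{notation}

\begin{notation}
Given $H>0$, put $s=H+1/2$ and $q=\lfloor s\rfloor+1$. The $L^2$-Sobolev space of order $s$ on $\R$ is $W^s$. For an interval $I$ with left endpoint $a$ and a function $\phi$, put $\phi_I(t)=\phi((t-a)/|I|)$. The closed interval with the same center as $I$ and $j$ times its length is $jI$. The \emph{nodes} of $I$ are the $q$ points dividing it into $q+1$ equal parts. Cells of a partition of $T$ are open on the right, except for the last one.
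\end{notation}

\subsection{Notations for Sampling Schemes}

\begin{definition}
A \emph{scheme} $S$ of size $n$ draws a uniform random seed $Y_0$ independent of $Z$ and then observes
\[
Y_i=\ip{\lambda_i,X^\eps},\qquad i=1,\dots,n,
\]
where $\lambda_i\in M(T)$ is a weak$^*$ measurable function of $Y_0,\dots,Y_{i-1}$. It is \emph{nonadaptive} if the $\lambda_i$ depend only on $Y_0$. It is \emph{forward} if $\lambda_i=\delta_{t_i}$ with $t_1\le\dots\le t_n$. We write $Q_h$ for the law of $(Y_0,\dots,Y_n)$. The random orthogonal projection of $\HH$ onto the span of $\K\lambda_1,\dots,\K\lambda_n$ is $\Pi$, and $\Pi^\perp=\mathrm{id}-\Pi$.
\end{definition}

\begin{definition}
For $M\subset M(T)$, put
\[
\Delta(S;M)=\inf_{\mathsf L}\sup_{\mu\in M}d_{\TV}(\mathsf LQ_{\K\mu},P_{\K\mu}),
\]
where $\mathsf L$ runs over Markov kernels. The observations can be generated from the path, so this is the Le Cam distance between the two experiments. The infima of $\Delta(S;M_r)$ over all, nonadaptive and forward schemes of size $n$ are denoted by $\Dseq(r)$, $\Dnon(r)$ and $\Dfwd(r)$, respectively.
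\end{definition}

\section{Sampling thresholds for the mean function}\label{sec:main}

We use two assumptions. The second implies the first; see Example \ref{ex:sob}.

\begin{assumption}\label{as:sob}
There are $H>0$ and $C<\infty$ with the following properties. Every $f\in C_c^\infty(0,1)$ belongs to $\HH$, with $\|f\|\le C\|f\|_{W^s}$. Every $f\in\HH$ is the restriction of some $F\in W^s$ with $\|F\|_{W^s}\le C\|f\|$.
\end{assumption}

\begin{assumption}\label{as:fbm}
$K(t,x)=\frac12(t^{2H}+x^{2H}-|t-x|^{2H})$ with $0<H<1$.
\end{assumption}

Unless stated otherwise, the positive constants $c,C$ and those implied by $\asymp$ depend only on $K$.

\subsection{Sequential sampling}

\begin{theorem}[Order of the Le Cam distance]\label{thm:seq}
Under Assumption \ref{as:sob}, for all $n\ge1$, $0<\eps\le1$ and $0\le r\le1$,
\begin{align}
\Dseq(r)&\asymp\min\bigl\{1,\ (n\eps^\gamma)^{-H}+r(n\eps^{1/H})^{-H}\bigr\},\label{eq:seq}\\
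\Dnon(r)&\asymp\min\bigl\{1,\ (n\eps^{1/H})^{-H}\bigr\}.\label{eq:non}
\end{align}
The order \eqref{eq:seq} is attained by a two-stage scheme of point samples that does not depend on $r$.
\end{theorem}

Statement \eqref{eq:non} is a routine extension of fixed-design arguments and is included for comparison.

\subsubsection{Construction of the scheme}

We first turn a preliminary estimate of $\mu$ into a design. The construction is a Whitney-type version of the adaptive partitions of Birman and Solomyak \cite{BS}.

\begin{proposition}[Design from a pilot]\label{prop:design}
Under Assumption \ref{as:sob}, let $k,m\ge1$ be integers and let $\hat\mu\in M_1$. There is a partition $\mathcal P$ of $T$ into at most $Ck$ dyadic intervals, depending only on $k$ and $\hat\mu$, with the following property. If each $I\in\mathcal P$ is cut into $m$ equal cells and the nodes of all cells are sampled, then
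\[
\|\Pi^\perp\K\mu\|\le Cm^{-H}\bigl(\|\K(\mu-\hat\mu)\|+k^{-s}+rk^{-H}\bigr)\qquad\text{for all }r\in[0,1],\ \mu\in M_r.
\]
\end{proposition}

\begin{proof}
Put $\tau=k^{-1-H}$, and let $\ell$ be the largest power of $1/2$ with $\ell^H\le\tau$. Call a dyadic interval $I$ \emph{good} if
\[
|I|\le1/k,\qquad 3I\subset T,\qquad |I|^H|\hat\mu|(3I)\le\tau.
\]
Starting from $T$, bisect every interval that is not good and is longer than $\ell$. The resulting partition $\mathcal P$ consists of good intervals and at most two end intervals of length $\ell$.

At most $2k$ dyadic intervals are longer than $1/k$. Among those of length $2^{-j}\le1/k$, at most $2+4\cdot2^{-jH}/\tau$ are not good. Summing over $j$ gives
\[
\#\mathcal P\le C\bigl(k+\log(1/\ell)+k^{-H}/\tau\bigr)\le Ck.
\]

Suppose that $I,J\in\mathcal P$ are good, $2I$ meets $2J$, and $|J|\le|I|/16$. Then the parent $J'$ of $J$ satisfies $3J'\subset3I$. Hence $J'$ is good, which is impossible because it was bisected. It follows that each point lies in $2I$ for at most $12$ good $I\in\mathcal P$.

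Fix a smooth $\phi$ with $\idv_{[0,1]}\le\phi\le\idv_{[-1/2,3/2]}$. Since $|\mu|=\mu+2\mu^-$, every good $I$ satisfies
\[
|I|^H|\mu|(I)\le|I|^H|\ip{\mu-\hat\mu,\phi_I}|+\tau+2k^{-H}\mu^-(2I).
\]
For an end interval the left side is at most $\tau$. Lemma \ref{lem:op}(b) and $k\tau^2=k^{-2s}$ give
\[
\sum_{I\in\mathcal P}|I|^{2H}|\mu|(I)^2\le C\bigl(\|\K(\mu-\hat\mu)\|^2+k^{-2s}+r^2k^{-2H}\bigr).
\]
By Lemma \ref{lem:op}(c), $\|\Pi^\perp\K\mu\|^2$ is at most $Cm^{-2H}$ times this sum.
\end{proof}

The following entropy bound is classical in substance \cite{BS}. We derive it from the proposition.

\begin{lemma}\label{lem:net}
Under Assumption \ref{as:sob}, for every integer $k\ge1$ the set $\K M_1\subset\HH$ contains a $Ck^{-s}$-net with at most $e^{Ck}$ elements.
\end{lemma}

\begin{proof}
Since $M_1\subset M_0-M_0$, it suffices to cover $\K M_0$, and we may take $k$ to be a power of two. There are at most $e^{Ck}$ binary trees with $O(k)$ leaves. Proposition \ref{prop:design} with $\hat\mu=\mu$ and $m=1$ therefore gives a family $\mathcal V_k$ of at most $e^{Ck}$ subspaces of dimension at most $Ck$, such that each point of $\K M_0$ lies within $C_1k^{-s}$ of one of them.

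Take $A\ge2C_1$ so large that one ball of radius $A$ covers $\K M_0$. Suppose that $N_k$ balls of radius $Ak^{-s}$ cover it. The projection of such a ball on a member of $\mathcal V_{2k}$ is covered by $e^{Ck}$ balls of radius $\frac A2(2k)^{-s}$. Doubling these radii gives a cover of $\K M_0$ by at most $e^{Ck}N_k$ balls of radius $A(2k)^{-s}$. Induction finishes the proof.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:seq}]
By Lemma \ref{lem:op}(c), sampling the nodes of $m$ equal cells gives
\begin{equation}\label{eq:unif}
\|\Pi^\perp\K\mu\|\le Cm^{-H}\|\mu\|_{\TV}.
\end{equation}
With $m=\lfloor n/q\rfloor$ and Lemma \ref{lem:tools}(b), this proves the upper bound in \eqref{eq:non}. For $n<q$ use $\|\K\mu\|\le C$ instead.

For \eqref{eq:seq} we may assume $n\ge C_2\eps^{-\gamma}$ with $C_2$ large, since otherwise the bound is trivial. Put $k=\lceil\eps^{-1/(H+1)}\rceil$. Then
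\[
k\le2\eps^{-\gamma},\qquad \eps\sqrt k\asymp k^{-s},\qquad n^{-H}\le\eps^{H\gamma}\asymp k^{-s}.
\]
In the first stage, sample the nodes of $\lfloor n/(2q)\rfloor$ equal cells. Let $\K\hat\mu$ maximize the likelihood of these samples over the net of Lemma \ref{lem:net}. Lemma \ref{lem:tools}(c) and \eqref{eq:unif} give
\[
\E_\mu\|\K(\hat\mu-\mu)\|\le C(k^{-s}+\eps\sqrt k+n^{-H})\le Ck^{-s}.
\]
In the second stage, spend at most $n/2$ samples on the design of Proposition \ref{prop:design}, with $m\asymp n/k$. For $\mu\in M_r$ we obtain
\[
\E_\mu\|\Pi^\perp\K\mu\|\le Cn^{-H}(k^{-1/2}+r).
\]
Since $\eps^{-1}k^{-1/2}\asymp\eps^{-H\gamma}$, Lemma \ref{lem:tools}(b) gives the assertion.
\end{proof}

\subsubsection{Lower bounds}

By Lemma \ref{lem:tools}(d), it is enough to find a segment $\{\mu_0+\theta\nu:0\le\theta\le1\}$ in the parameter set for which $\|\K\nu\|$ is large and
\begin{equation}\label{eq:ninth}
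\E_{\mu_0}\|\Pi\K\nu\|^2\le\tfrac19\|\K\nu\|^2.
\end{equation}
This says that the scheme keeps at most one ninth of the Fisher information for $\theta$ at $\theta=0$. We find such segments by counting measurement energy, as in lower bounds for adaptive sensing \cite{ACD}.

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:seq}]
Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $|\psi|\le1$ whose moments of order less than $q$ vanish. Partition $T$ into cells $J$ of equal length $\ell$. Let $u_J$ be the uniform probability on $J$ and put $\nu_J=\psi_Ju_J$. Lemma \ref{lem:op}(a) and (b) give
\begin{equation}\label{eq:riesz}
\Bigl\|\K\sum_Jc_J\nu_J\Bigr\|^2\asymp\ell^{2H}\sum_Jc_J^2.
\end{equation}
By duality, $\sum_J(e,\K\nu_J)^2\le C\ell^{2H}$ for every unit vector $e$. Put $R_J=\ell^{-2H}\|\Pi\K\nu_J\|^2$. Since $\Pi$ has rank at most $n$,
\begin{equation}\label{eq:trace}
0\le R_J\le C,\qquad\sum_JR_J\le Cn.
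\end{equation}
Below, $A$ is a sufficiently large integer depending only on $K$.

\emph{Signed measures.} Take $\ell=1/(An)$ and $\mu_0=0$. By \eqref{eq:trace}, some $J$ has $\E_0R_J\le C/A$. Then $\nu=r\nu_J$ satisfies \eqref{eq:ninth}, and the segment lies in $M_r$. Hence $\Dseq(r)\ge c\min\{1,rn^{-H}/\eps\}$.

\emph{Nonadaptive schemes.} Here the law of $\Pi$ does not depend on $\mu$. With the same $J$ we may therefore take $\mu_0=u_J$ and $\nu=\nu_J$. This segment lies in $M_0$, which proves the lower bound in \eqref{eq:non}.

\emph{Positive measures.} Put $k=\lceil\eps^{-1/(H+1)}\rceil$ and $L=\lceil An/k\rceil$. Divide $T$ into $k$ equal blocks $B_1,\dots,B_k$, each consisting of $L$ cells of length $\ell=1/(kL)$.

For $J\subset B_i$, let $p_J$ be the signed measure on $B_i$ whose density is a polynomial of degree less than $q$ and whose moments of order less than $q$ equal those of $u_J$. Expansion in Legendre polynomials shows that $|dp_J/du_{B_i}|\le\sum_{j<q}(2j+1)=q^2$. Thus
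\[
\pi_J=u_{B_i}+q^{-2}(u_J-p_J)
\]
is a probability measure with $\pi_J\ge q^{-2}u_J$. Its moments of order less than $q$ are the same for all $J\subset B_i$.

For a choice $x=(J_1,\dots,J_k)$ of one cell in each block and signs $\sigma\in\{-1,1\}^k$, define
\[
\mu_x=\frac1k\sum_{i=1}^k\pi_{J_i},\qquad\nu_{x,\sigma}=\frac1{q^2k}\sum_{i=1}^k\sigma_i\nu_{J_i}.
\]
Then $\mu_x+\theta\nu_{x,\sigma}$ is a probability measure for $0\le\theta\le1$.

Draw $x$ and $\sigma$ uniformly and independently. Let $x^i$ be obtained from $x$ by drawing its $i$th cell again, and write $\mathbf E$ for the average over all these draws. Lemma \ref{lem:op}(a) gives
\[
\|\K(\mu_x-\mu_{x^i})\|\le Ck^{-1-H}\le C\eps.
\]
The likelihood ratio of the two path laws has second moment $\exp(\|\K(\mu_x-\mu_{x^i})\|^2/\eps^2)\le C$. By the Cauchy--Schwarz inequality and $R_J\le C$,
\[
\E_{\mu_x}R_{J_i}\le C\bigl(\E_{\mu_{x^i}}R_{J_i}\bigr)^{1/2}.
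\]
Now $J_i$ is independent of $x^i$, and $x^i$ has the law of $x$. Jensen's inequality and \eqref{eq:trace} yield
\[
\frac1k\sum_i\mathbf E\,\E_{\mu_x}R_{J_i}\le C\Bigl(\frac1{kL}\,\mathbf E\,\E_{\mu_x}\sum_JR_J\Bigr)^{1/2}\le CA^{-1/2}.
\]
Averaging over the signs removes the cross terms, so
\[
\mathbf E\,\E_{\mu_x}\|\Pi\K\nu_{x,\sigma}\|^2\le CA^{-1/2}\ell^{2H}/k.
\]
On the other hand, \eqref{eq:riesz} gives $\|\K\nu_{x,\sigma}\|^2\ge c\ell^{2H}/k$ for every $(x,\sigma)$. For large $A$, some pair therefore satisfies \eqref{eq:ninth}, and
\[
\|\K\nu_{x,\sigma}\|\ge ck^{-1/2}(An+k)^{-H}.
\]
This is at least $c\eps(n\eps^\gamma)^{-H}$ if $n\ge k$, and at least $c\eps$ if $n<k$. Hence $\Dseq(0)\ge c\min\{1,(n\eps^\gamma)^{-H}\}$. Since $M_0\subset M_r$, this and the bound for signed measures prove \eqref{eq:seq}.
\end{proof}

The functional estimator of \cite{KNST} is defined on compact parameter sets. Compactness alone does not lower the exponent.

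\begin{corollary}\label{cor:compact}
Under Assumption \ref{as:sob}, suppose that $n_j\eps_j^\gamma\to0$. There is a set $M\subset M_0$, compact in total variation, such that $\liminf_j\Delta(S_j;M)>0$ for all schemes $S_j$ of size $n_j$ at noise level $\eps_j$.
\end{corollary}

\begin{proof}
At noise level $n_j^{-1/\gamma}$, the last proof and Lemma \ref{lem:tools}(d) use only two measures for each $(x,\sigma)$. They thus give a finite set $F_j\subset M_0$ with $\Delta(S;F_j)\ge c$ for every scheme of size $n_j$. Put $\rho_j=\eps_jn_j^{1/\gamma}\to0$. By scaling, the same bound holds for $\rho_jF_j$ at noise level $\eps_j$. Take $M=\{0\}\cup\bigcup_{j:\rho_j\le1}\rho_jF_j$.
\end{proof}

\subsection{Forward sampling}

\begin{theorem}[Critical exponent in time order]\label{thm:fwd}
Under Assumption \ref{as:fbm}, let $\Gamma$ be given by \eqref{eq:Gamma}, and let $n=n(\eps)$ with $\eps\to0$.
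\begin{itemize}
\item[(a)] If $\Dfwd(0)\to0$, then $n\eps^\Gamma\to\infty$.
\item[(b)] If $n\ge\eps^{-\Gamma-\eta}$ for some fixed $\eta>0$, then $\Dfwd(0)\to0$.
\end{itemize}
\end{theorem}

Note that $\gamma\le2$ if and only if $H\ge(\sqrt5-1)/4$. For $H=1/2$, part (b) follows from \eqref{eq:unif}, which even shows that $n\eps^2\to\infty$ is sufficient. For $H\ne1/2$ we do not determine whether the factor $\eps^{-\eta}$ can be replaced by an arbitrary divergent one.

\subsubsection{Lower bound by sweeping}

Let $H\le1/2$, and let $\xi$ be the symmetric stable process of index $2s\in(1,2]$. We use two published facts. First, $\xi$ hits $0$ almost surely, and its expected local time at $y$ before hitting $0$, when started at $x$, is a constant multiple of $K(x,y)$ \cite[Section 4.2]{MR}. Second, if $s<1$ and $\xi_0=1>a$, then its position on first entering $(-\infty,a]$ has density
\begin{equation}\label{eq:ray}
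\frac{\sin\pi s}{\pi}\Bigl(\frac{1-a}{a-y}\Bigr)^s\frac1{1-y},\qquad y<a;
\end{equation}
see \cite{Ray,BGR}. If $s=1$, this position is $a$.

Let $F\subset T$ be closed with $0\in F$. For a probability $\mu$ on $T$, let $\mu^F$ be the law of the position at which $\xi$, started with law $\mu$, first enters $F$. No local time accumulates at a point of $F$ before that moment. The strong Markov property therefore gives
\begin{equation}\label{eq:sweep}
\K\mu^F=\K\mu\quad\text{on }F.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:fwd}(a)]
Theorem \ref{thm:seq} shows that $n\eps^\gamma\to\infty$ is necessary. It remains to prove, for $H\le1/2$, that
\begin{equation}\label{eq:fwdlow}
\Dfwd(0)\ge c\min\{1,(n\eps^2)^{-1/2}\}.
\end{equation}
Fix a forward scheme, and take $9n$ disjoint open intervals of length $\ell=1/(36n)$ in $[1/4,1/2]$. Under $\mu=\delta_1$, one of them, say $J=(t,t+\ell)$, receives a sample with probability at most $1/9$. Let $a$ be its midpoint and put
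\[
\mu_1=\delta_1^{[0,a]},\qquad\mu_0=\mu_1^{T\setminus J},\qquad\nu=\mu_1-\mu_0.
\]
By \eqref{eq:sweep}, $\K\mu_0=\K\delta_1$ on $[0,t]$, and $\K\nu=0$ outside $J$.

Whether a forward scheme samples in $J$ is determined by its seed and the path on $[0,t]$. This event therefore has probability at most $1/9$ under $\mu_0$ as well. On its complement $\K\nu$ vanishes at every sampling time, so $\Pi\K\nu=0$. Thus \eqref{eq:ninth} holds.

Finally, $\mu_0(J)=0$, whereas $\mu_1([a-\ell/4,a])\ge c\ell^{1-s}$. This follows from \eqref{eq:ray} for $s<1$ and is immediate for $s=1$. Apply Lemma \ref{lem:op}(b) with $\phi\in C_c^\infty(0,1)$, $\phi\ge\idv_{[1/4,3/4]}$, to get
\[
\|\K\nu\|\ge c\ell^H\ip{\nu,\phi_J}\ge c\ell^{1/2}.
\]
Lemma \ref{lem:tools}(d) now proves \eqref{eq:fwdlow}.
\end{proof}

\subsubsection{Anticipation of mass}

In the rest of this section, $0<H<1$ and $H\ne1/2$. Let $\beta=s-\lfloor s\rfloor\in(0,1)$, that is,
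\[
\beta=H+\tfrac12\quad(H<\tfrac12),\qquad\beta=H-\tfrac12\quad(H>\tfrac12).
\]
The next lemma says that a positive measure which gives no warning in the past is no more concentrated near the present than the density $|x|^{-\beta}$. This density is locally square integrable exactly when $H>1/2$, which accounts for the jump of $\Gamma$.

\begin{lemma}\label{lem:rigid}
Let $\sigma$ be a positive measure on $\R$ with $\sigma([-\rho,\rho])\le\rho$ for all $\rho\ge1$. Suppose that
\begin{equation}\label{eq:silent}
\int\bigl(|\cdot|^{2H}*\chi'''\bigr)\,d\sigma=0\qquad\text{for all }\chi\in C_c^\infty(-\infty,0).
\end{equation}
Then, with $C_*$ depending only on $H$,
\[
\sigma([x-\rho,x+\rho])\le C_*\,\rho\,(|x|+\rho)^{-\beta}\qquad\text{for }-1\le x\le0<\rho\le1.
\]
\end{lemma}

The integral in \eqref{eq:silent} converges because its integrand is $O(|x|^{2H-3})$ and $2H-3<-1$.

\begin{proof}
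\emph{Step 1: a Wiener--Hopf factorization.} We show that
\begin{equation}\label{eq:abel}
\int\bigl(x_+^{\beta-1}*\Psi'\bigr)\,d\sigma=0\qquad\text{for all }\Psi\in C_c^\infty(-4,0).
\end{equation}
Constants in this step may depend on $\Psi$. Put $j=2\lfloor s\rfloor$ and $\chi=y_-^{1-\beta}*\Psi^{(j)}$, where $y_-=\max\{-y,0\}$. This function is smooth and vanishes near $[0,\infty)$. Since $1-\beta-j=\beta-2H$, it satisfies $\chi^{(i)}(y)=O(|y|^{\beta-2H-i})$ as $y\to-\infty$.

A dyadic partition of unity gives $\chi=\sum_R\chi_R$ over $R=1,2,4,\dots$, with $\chi_R\in C_c^\infty(-4R,0)$ and $|\chi_R^{(i)}|\le CR^{\beta-2H-i}$ for $i\le3$. Estimating directly for $|x|\le8R$, and integrating by parts three times otherwise, we find
\[
\bigl|(|\cdot|^{2H}*\chi_R''')(x)\bigr|\le CR^{\beta-2}(1+|x|/R)^{2H-3}.
\]
The right side has $\sigma$-integral $O(R^{\beta-1})$. Hence $g=\sum_R|\cdot|^{2H}*\chi_R'''$ converges uniformly and in $L^1(\sigma)$. It vanishes at infinity, and $\int g\,d\sigma=0$ by \eqref{eq:silent}.

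Also $\sum_R\chi_R'''$ converges to $\chi'''$ in $L^1(\R)$. Away from the origin, the Fourier transform of $g$ is therefore a nonzero constant times
\[
|\omega|^{-2s}(-i\omega)^{\beta-1}\omega^{j+2}\,\widehat\Psi(\omega)=(i\omega)^{-\beta}\,i\omega\,\widehat\Psi(\omega).
\]
Here we used $|\omega|^{-2s}\omega^j=(i\omega)^{-\beta}(-i\omega)^{-\beta}$. Thus $g$ differs from a nonzero multiple of $x_+^{\beta-1}*\Psi'$ by a polynomial. Both functions vanish at infinity, so the polynomial is zero and \eqref{eq:abel} follows.

\emph{Step 2: a bounded fractional integral.} Define
\[
F(y)=\int_{(-4,4]}(x-y)_+^{\beta-1}\sigma(dx),\qquad
G(y)=\int_{(4,\infty)}\bigl[(x-y)^{\beta-1}-x^{\beta-1}\bigr]\sigma(dx),
\]
for $y\in\R$ and $-4\le y\le0$, respectively. The growth condition gives $|G'|\le C$ and $\int_{-4}^0F\le C$. By \eqref{eq:abel} and Fubini's theorem, $F+G$ is almost everywhere constant on $(-4,0)$. After a change on a null set, $F$ is therefore $C$-Lipschitz with $0\le F\le C$ on $(-4,0)$.

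For $0<\rho\le2$ and almost every $y\in(-2\rho,-\rho)$ we have $F(y)\ge(3\rho)^{\beta-1}\sigma([-\rho,\rho])$. Hence
\begin{equation}\label{eq:bdry}
\sigma([-\rho,\rho])\le C\rho^{1-\beta}.
\end{equation}

\emph{Step 3: Abel inversion.} For $-4<a<b<0$, put $v(y)=(y-a)_+^{-\beta}-(y-b)_+^{-\beta}$. Then $\int v=0$, and $v<0$ on $(0,\infty)$. The beta integral and $F\ge0$ give
\begin{align*}
\frac{\pi}{\sin\pi\beta}\,\sigma((a,b])&=\int\bigl(F(y)-F(a)\bigr)v(y)\,dy\\
&\le C\int_a^0(y-a)|v(y)|\,dy+C\int_0^\infty|v(y)|\,dy\le C(b-a)|b|^{-\beta}.
\end{align*}
Indeed, $|v(y)|\le C(b-a)(y-a)^{-1-\beta}$ for $y-a\ge2(b-a)$, so the first integral is at most $C(b-a)$. The second equals $(|a|^{1-\beta}-|b|^{1-\beta})/(1-\beta)$.

Thus $\sigma$ has density at most $C|x|^{-\beta}$ on $(-4,0)$, which proves the lemma when $\rho<|x|/2$. When $\rho\ge|x|/2$, apply \eqref{eq:bdry} with radius $|x|+\rho\le3\rho$.
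\end{proof}

We pass to finitely many samples by a compactness argument of the kind used in elliptic regularity theory. For a finite positive measure $\mu$ on $\R$, put $U_\mu=|\cdot|^{2H}*\mu$ and
\[
A(t,d)=\sup_{\rho\ge d}\frac{\mu([t-\rho,t+\rho])}{\rho},\qquad
D_L(t,d)=d^{-2s}\max_{0\le i\le L^2}\bigl|\nabla_{d/L}^3U_\mu(t-id/L)\bigr|.
\]
Here $\nabla_\ell f(y)=f(y)-f(y-\ell)$ and $L\ge2$ is an integer. The quantity $D_L(t,d)$ uses $U_\mu$ only on $[t-2Ld,t]$. We always have
\begin{equation}\label{eq:trivial}
A(x,d/N)\le2N\,A(t,d)\qquad\text{for }t-d\le x\le t,\ N\ge1.
\end{equation}

\begin{lemma}\label{lem:step}
There is $C_0$, depending only on $H$, with the following property. For every integer $N\ge2$ there is an integer $L\ge2$ such that, for all $\mu\ge0$, $t\in\R$ and $d>0$, the inequality $D_L(t,d)\le L^{-4}A(t,d)$ implies
\[
A(x,d/N)\le C_0\Bigl(\frac{t-x}d+\frac1N\Bigr)^{-\beta}A(t,d)\qquad\text{for }t-d\le x\le t.
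\]
\end{lemma}

\begin{proof}
Take $C_0=C_*+4$, fix $N$, and suppose that the assertion fails for every $L$. After translation and scaling, the counterexamples $\sigma_L$ have $t=0$, $d=1$, $A(0,1)=1$ and $D_L(0,1)\le L^{-4}$. There are $x_L\in[-1,0]$ and $\rho_L\ge1/N$ with
\begin{equation}\label{eq:contra}
\sigma_L([x_L-\rho_L,x_L+\rho_L])>C_0\,\rho_L(|x_L|+1/N)^{-\beta}.
\end{equation}
The left side is at most $\rho_L+1$, so $\rho_L\le1$. Along a subsequence, $x_L\to x$, $\rho_L\to\rho$, and $\sigma_L\to\sigma$ vaguely. The limit $\sigma$ satisfies the growth condition of Lemma \ref{lem:rigid}.

For $\chi\in C_c^\infty(-\infty,0)$, put
\[
g_L(y)=L^2\sum_{i\ge0}\chi(-i/L)\,\bigl(\nabla^3_{1/L}|\cdot|^{2H}\bigr)(-i/L-y).
\]
The sum has $O(L)$ nonzero terms, so $\int g_L\,d\sigma_L=O(L^3L^{-4})\to0$. Summation by parts shows that $g_L\to-|\cdot|^{2H}*\chi'''$ locally uniformly. Moreover, $g_L(y)=O(|y|^{2H-3})$ at infinity, uniformly in $L$. The common growth bound lets us pass to the limit, so $\sigma$ satisfies \eqref{eq:silent}.

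By upper semicontinuity on compact intervals, \eqref{eq:contra} gives
\[
\sigma([x-\rho,x+\rho])\ge C_0\,\rho(|x|+1/N)^{-\beta}.
\]
Since $\rho\ge1/N$ and $C_0>C_*$, this contradicts Lemma \ref{lem:rigid}.
\end{proof}

\subsubsection{Construction of the forward scheme}

Since $\K\delta_0=0$, we may add mass at $0$ and assume that $\mu\in M_0$ is a probability measure. Then
\begin{equation}\label{eq:obs}
y^{2H}-2X_y^\eps=U_\mu(y)-U_\mu(0)-2\eps Z_y.
\end{equation}
Fix $\eta>0$ and a large integer $N$, to be chosen at the end. Take $L$ from Lemma \ref{lem:step}, and put
\[
\tau=L^{-4},\qquad\varkappa=C_0^2(2+\log N),\qquad\zeta=\Gamma\,\frac{\log\varkappa}{\log N},\qquad\tilde\eps=\eps\log(1/\eps).
\]
Note that $\zeta\to0$ as $N\to\infty$. From now on $\eps$ is small and $C$ may depend on $N$. We write $x\lessapprox y$ if $x\le C\eps^{-c\zeta}y$ with $c$ depending only on $H$. In particular, fixed powers of $\log(1/\eps)$ are $\lessapprox1$.

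Let $d_j=N^{-j}$, and let $j_1$ be the first index with $b:=d_{j_1}\le\eps^\Gamma$. Put $\mathcal G=\{0,b,\dots,1-b\}$. For $t\in\mathcal G$ and $0\le j<j_1$, define
\[
D_j(t)=\begin{cases}D_L(t,d_j),&t\ge2Ld_j,\\1/d_j,&t<2Ld_j.\end{cases}
\]
Define $\hat D_j(t)$ in the same way, with the left side of \eqref{eq:obs} in place of $U_\mu$. Finally, put
\[
\kappa_j=\tfrac14\tau\tilde\eps\,d_j^{-1-H},\qquad w(t)=\max\Bigl\{1,\ \max_{j<j_1}\bigl(\hat D_j(t)-\kappa_j\bigr)\Bigr\}.
\]

\begin{definition}[The forward scheme]
Sample every multiple of $b/L$ in $T$. On reaching $t\in\mathcal G$, compute $w(t)$, divide $[t,t+b]$ into $\lceil\eps^{-\eta/2}w(t)\rceil$ equal cells, and sample their nodes as well. Take all samples in increasing order. Stop if $n$ samples have been used, and repeat the last sample if any remain.
\end{definition}

This is a forward scheme, because $w(t)$ uses only multiples of $b/L$ in $[0,t]$.

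Let $\Omega_\eps$ be the event that every third difference of $Z$ entering some $\hat D_j(t)$ is at most $\frac18\tau d_j^H\log(1/\eps)$ in absolute value. These differences have standard deviations at most $4d_j^H$, and their number is polynomial in $1/\eps$. Hence $\Prob(\Omega_\eps)\to1$. The event does not depend on $\mu$, and on it $|\hat D_j-D_j|\le\kappa_j$. Therefore, on $\Omega_\eps$,
\begin{equation}\label{eq:wD}
w(t)\le1+\sum_{j<j_1}D_j(t),\qquad D_j(t)\le w(t)+2\kappa_j.
\end{equation}

Let $\mathcal P_j$ be the partition of $T$ into cells of length $d_j$. The decay of the third derivative of $|\cdot|^{2H}$ gives
\[
D_L(t,d)\le\frac Cd\int(1+|x-t|/d)^{2H-3}\,\mu(dx).
\]
Since $2H-3<-1$, and only $2L$ cells meet $[0,2Ld_j)$, it follows that
\begin{equation}\label{eq:budget}
\sum_{I\in\mathcal P_j}d_j\max_{t\in I\cap\mathcal G}D_j(t)\le C.
\end{equation}
On $\Omega_\eps$ we thus have $\sum_{t\in\mathcal G}w(t)\le Cj_1/b$. The scheme then requests at most $C\eps^{-\Gamma-\eta/2}\log(1/\eps)$ samples, so it is not stopped when $n\ge\eps^{-\Gamma-\eta}$.

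It remains to show that cells of large mass usually receive a large weight. Let $m(t)$ be the $\mu$-mass of the cell of $\mathcal P_{j_1}$ with left endpoint $t$, and put
\[
\vartheta=2-2H\Gamma=\begin{cases}\min\{(1+H)^{-1},\,2-4H\},&H<1/2,\\(1+H)^{-1},&H>1/2.\end{cases}
\]

\begin{proposition}[Weighted mass bound]\label{prop:energy}
On $\Omega_\eps$, uniformly over probability measures $\mu$ on $T$,
\[
\sum_{t\in\mathcal G}m(t)^2w(t)^{-2H}\lessapprox\eps^\vartheta.
\]
\end{proposition}

\begin{proof}
The points with $m(t)<\tilde\eps$ contribute at most $\tilde\eps\le\eps^\vartheta$. The others fall into $O(\log^2(1/\eps))$ classes
\[
E=\{t\in\mathcal G:\ a\le m(t)<2a,\ \ W\le w(t)<2W\},
\]
where $a\ge\tilde\eps$ and $W\ge1$. Fix a nonempty class and put $z=\sum_{t\in E}m(t)$, so that $a\le z\le1$. The class contributes at most $2azW^{-2H}$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
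az\lessapprox\eps^\vartheta W^{2H}.
\end{equation}

\emph{Step 1: a recursion over scales.} Put $p=\min\{2,1/\beta\}>1$ and $d_*=\max\{(\tilde\eps/a)^{1/H},b\}$. Let $j_*\le j_1$ be the last index with $d_{j_*}\ge d_*$. For $t\in E$ and $j\le j_*$,
\begin{equation}\label{eq:Alow}
A(t,d_j)\ge a/d_j\ge\tilde\eps\,d_j^{-1-H}.
\end{equation}
For each cell $I\in\mathcal P_j$ that meets $E$, let $t_I$ be the \emph{last} point of $E$ in $I$. Define
\[
\Sigma_j=\sum_{I\in\mathcal P_j,\ I\cap E\ne\emptyset}d_j\,A(t_I,d_j)^p.
\]
Then $\Sigma_0\le1$. Let $j<j_*$, and consider the contribution to $\Sigma_{j+1}$ of the children $I'$ of one cell $I\in\mathcal P_j$. All their points $t_{I'}$ lie in $[t_I-d_j,t_I]$.

Suppose first that $D_j(t_I)\le\tau A(t_I,d_j)$. Since $A(t_I,d_j)\le1/d_j$, this forces $t_I\ge2Ld_j$, so Lemma \ref{lem:step} applies. The $i$th point $t_{I'}$ from the right satisfies
\[
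\frac{t_I-t_{I'}}{d_j}+\frac1N\ge\frac{\max\{1,i-1\}}N.
\]
Since $\beta p\le1$, the children contribute at most
\[
C_0^2\,d_jA(t_I,d_j)^p\sum_{i=1}^N\frac1{\max\{1,i-1\}}\le\varkappa\,d_jA(t_I,d_j)^p.
\]

Suppose next that $D_j(t_I)>\tau A(t_I,d_j)$. By \eqref{eq:wD} and \eqref{eq:Alow}, $D_j(t_I)\le2W+\frac\tau2A(t_I,d_j)$, and hence $D_j(t_I)\le4W$. By \eqref{eq:trivial}, the children contribute at most
\[
d_j\bigl(2ND_j(t_I)/\tau\bigr)^p\le CW^{p-1}d_jD_j(t_I).
\]

Summing over $I$ and using \eqref{eq:budget}, we get $\Sigma_{j+1}\le\varkappa\Sigma_j+CW^{p-1}$. Since $\varkappa^{j_1}\le\varkappa\eps^{-\zeta}$, it follows that $\Sigma_{j_*}\lessapprox W^{p-1}$. By \eqref{eq:Alow} and $d_{j_*}<Nd_*$,
\[
z\le\sum_{I\in\mathcal P_{j_*},\ I\cap E\ne\emptyset}d_{j_*}A(t_I,d_{j_*})\le(d_{j_*}/a)^{p-1}\Sigma_{j_*}\lessapprox(Wd_*/a)^{p-1}.
\]
With $u=1/(p-1)$, this reads
\begin{equation}\label{eq:key}
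az^u\lessapprox Wd_*.
\end{equation}
Here $u=1$ for $H>1/2$, and $u=(1+2H)/(1-2H)$ for $H<1/2$.

\emph{Step 2: the exponents.} Since $a\le z\le1$, all $x,y>0$ satisfy
\begin{equation}\label{eq:elem}
a^xz^y\ge(az)^{\max\{x,(x+y)/2\}}.
\end{equation}
If $d_*=(\tilde\eps/a)^{1/H}$, then \eqref{eq:key} gives $a^{1+H}z^{uH}\lessapprox\eps W^H$. In both ranges of $H$,
\[
\max\{1+H,\ (1+H+uH)/2\}=1/\vartheta.
\]
Hence $az\lessapprox(\eps W^H)^\vartheta$ by \eqref{eq:elem}, and \eqref{eq:goal} follows.

If $d_*=b$, then \eqref{eq:key} and \eqref{eq:elem} give $(az)^{(1+u)/2}\lessapprox W\eps^\Gamma$. Put $v=\min\{2/(1+u),2H\}$. Since $az\le1$, we obtain $az\lessapprox(W\eps^\Gamma)^v\le W^{2H}\eps^{\Gamma v}$. It remains to check that $\Gamma v\ge\vartheta$. For $H>1/2$ we have $v=1$ and $\Gamma=\gamma>1/(1+H)$. For $H<1/2$ we have $v=\min\{1-2H,2H\}$, with
\[
\Gamma(1-2H)\ge2-4H\ge\vartheta,\qquad 2H\Gamma\ge2H\gamma>1>\vartheta.
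\]
This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fwd}(b) for $H\ne1/2$]
On $\Omega_\eps$, Lemma \ref{lem:op}(c) and Proposition \ref{prop:energy} give
\[
\|\Pi^\perp\K\mu\|^2\le C\sum_{t\in\mathcal G}\Bigl(\frac{b\,\eps^{\eta/2}}{w(t)}\Bigr)^{2H}m(t)^2\lessapprox\eps^{2H\Gamma+H\eta+\vartheta}=\eps^{2+H\eta}.
\]
Choose $N$ so large that the factor hidden in $\lessapprox$ is at most $C\eps^{-H\eta/2}$. By Lemma \ref{lem:tools}(b),
\[
\Dfwd(0)\le1-\Prob(\Omega_\eps)+C\eps^{H\eta/4}\to0.\qedhere
\]
\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}[Processes satisfying Assumption \ref{as:sob}]\label{ex:sob}
For the Wiener process, the Brownian bridge and the Ornstein--Uhlenbeck process, $\HH$ is the first-order Sobolev space on $T$ with an equivalent norm, possibly with zero boundary values. Thus $H=1/2$. A stationary process with spectral density $\asymp(1+\omega^2)^{-s}$ has as its Cameron--Martin space the restriction of $W^s$ to $T$. This covers Mat\'ern processes of every smoothness $H>0$.

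For fBm, $\HH$ consists of the real functions
\[
f(t)=\int(e^{it\omega}-1)|\omega|^{-s}g(\omega)\,d\omega,\qquad t\in T,\quad g\in L^2(\R),
\]
and $\|f\|$ is a constant times the least possible $\|g\|_{L^2}$. Fourier inversion gives the first half of Assumption \ref{as:sob}. For the second half, the integral over $|\omega|>1$ is a constant plus an element of $W^s$. The integral over $|\omega|\le1$ is smooth, with each derivative locally bounded by a multiple of $\|g\|_{L^2}$, because $s<3/2$. Multiplication by a smooth cutoff gives the required extension.
\end{example}

\begin{example}[Monotone drift]
For the Wiener process, \eqref{eq:model} is $dX_t^\eps=f(t)\,dt+\eps\,dZ_t$ with $f(t)=\mu((t,1])$. The class $M_0$ corresponds to all nonincreasing $f$ with values in $[0,1]$. Equivalence to this white noise model requires $n\eps^2\to\infty$ for nonadaptive or forward samples. With two stages, the necessary and sufficient condition is $n\eps^{4/3}\to\infty$.
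\end{example}

\begin{example}[Lipschitz continuity is not enough]
Let $Z_t=\operatorname{sgn}(2t-1)B_{|2t-1|}$ for a Wiener process $B$. Its covariance is Lipschitz, but $\K\delta_{1-t}=-\K\delta_t$, so $\K M_0=\K M_1$. The model over $M_0$ is then a copy of the Wiener model over $M_1$, and even sequential schemes need $n\eps^2\to\infty$. The gain from positivity therefore cannot be deduced from a modulus of continuity of $K$.
\end{example}

\begin{example}[Comparison with \eqref{eq:rate}]
For fBm on a uniform grid, $\|K^n-K\|_{L^\infty}\asymp n^{-\min\{1,2H\}}$. Thus \eqref{eq:rate} means $n\eps^{\max\{1,1/(2H)\}}\to\infty$. We always have $\gamma>1/(2H)$, and $\gamma\le1$ if and only if $H\ge1/\sqrt2$. By Theorem \ref{thm:seq}, this sample size guarantees equivalence on $M_0$, with a suitable sequential scheme, exactly when $H\ge1/\sqrt2$. For $H>1/\sqrt2$, Theorem \ref{thm:fwd} gives equivalence with polynomially fewer samples, taken in time order. For no $H$ does \eqref{eq:rate} guarantee equivalence on $M_r$ with a fixed $r>0$. Table \ref{tab} lists some exponents.
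\end{example}

\begin{table}[htbp]
\centering
\begin{tabular}{lccccc}
\toprule
$H$ & $1/4$ & $2/5$ & $1/2$ & $3/5$ & $3/4$\\
\midrule
Signed measures, or nonadaptive schemes ($1/H$) & $4$ & $5/2$ & $2$ & $5/3$ & $4/3$\\
Positive measures, forward schemes ($\Gamma$) & $12/5$ & $2$ & $2$ & $55/48$ & $20/21$\\
Positive measures, sequential schemes ($\gamma$) & $12/5$ & $45/28$ & $4/3$ & $55/48$ & $20/21$\\
\bottomrule
\end{tabular}
\caption{Critical exponents of $1/\eps$ in the sample size for fBm.}\label{tab}
\end{table}

\appendix
\section*{Appendix}

\section{Operators}

\begin{lemma}\label{lem:op}
Under Assumption \ref{as:sob}, the following hold for finite families of intervals in $T$.
\begin{itemize}
\item[(a)] Suppose that the intervals $J$ have disjoint interiors, and that each $\nu_J$ is carried by $\bar J$ and annihilates the polynomials of degree less than $q$. Then
\[
\Bigl\|\K\sum_J\nu_J\Bigr\|^2\le C\sum_J|J|^{2H}\|\nu_J\|_{\TV}^2.
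\]
\item[(b)] Fix $\phi\in C_c^\infty(\R)$. Suppose that the supports of the $\phi_I$ lie in $(0,1)$ and cover no point more than $12$ times. Then
\[
\sum_I|I|^{2H}\ip{\nu,\phi_I}^2\le C_\phi\|\K\nu\|^2\qquad\text{for all }\nu\in M(T).
\]
\item[(c)] If a scheme samples the nodes of all cells $J$ of a partition of $T$, then
\[
\|\Pi^\perp\K\mu\|^2\le C\sum_J|J|^{2H}|\mu|(J)^2\qquad\text{for all }\mu\in M(T).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $f\in\HH$ with $\|f\|\le1$, and let $F$ be its extension. Write $|F|_{s,J}$ for the Sobolev--Slobodeckij seminorm of order $s$ on $J$. The Bramble--Hilbert lemma \cite{DS}, Sobolev embedding and scaling give
\[
\inf_{\deg P<q}\ \sup_{\bar J}|F-P|\le C|J|^{s-1/2}|F|_{s,J}.
\]
Thus $|\ip{\nu_J,f}|\le C|J|^H\|\nu_J\|_{\TV}|F|_{s,J}$. Moreover, $\sum_J|F|_{s,J}^2\le C\|F\|_{W^s}^2\le C$. Apply the Cauchy--Schwarz inequality and take the supremum over $f$.

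(b) Bounded overlap gives
\[
\Bigl\|\sum_Ic_I\phi_I\Bigr\|_{W^j}^2\le C_\phi\sum_Ic_I^2|I|^{1-2j}\qquad\text{for }j=0\text{ and }j=q.
\]
Complex interpolation of weighted $\ell^2$ spaces and of Sobolev spaces \cite[Chapters 5 and 6]{BeL} gives the same bound for $j=s$. Hence $\|\sum_Ic_I|I|^H\phi_I\|^2\le C_\phi\sum_Ic_I^2$. The assertion is the dual inequality.

(c) Let $\lambda_J$ be the measure on the nodes of $J$ that has the same moments of order less than $q$ as $\mu|_J$. Lagrange interpolation gives $\|\lambda_J\|_{\TV}\le C|\mu|(J)$. Each $\K\lambda_J$ lies in the range of $\Pi$, so it suffices to apply (a) to $\nu_J=\mu|_J-\lambda_J$.
\end{proof}

\section{Fundamental Tools}

The following arguments are standard. Part (b) is the sequential form of the interpolation device in \cite[Theorem 1]{SH}, and part (d) is Le Cam's two-point method.

\begin{lemma}\label{lem:tools}
Every scheme $S$ has the following properties.
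\begin{itemize}
\item[(a)] For $g,h\in\HH$,
\[
\log\frac{dQ_g}{dQ_h}=\Xi_h(g-h)-\frac{\|\Pi(g-h)\|^2}{2\eps^2},
\]
where $\Xi_h$ is a random linear functional with $\E_h\Xi_h(v)=0$ for all $v\in\HH$.
\item[(b)] $\Delta(S;M)\le\sup_{\mu\in M}\E_\mu\min\{1,\|\Pi^\perp\K\mu\|/\eps\}$.
\item[(c)] If $\hat g$ maximizes the likelihood over a finite set $\mathcal N\subset\HH$, then
\[
\E_h\|\Pi(\hat g-h)\|^2\le8\eps^2\log\#\mathcal N+2\min_{g\in\mathcal N}\|g-h\|^2.
\]
\item[(d)] If $M$ contains the segment from $\mu_0$ to $\mu_0+\nu$ and \eqref{eq:ninth} holds, then
\[
\Delta(S;M)\ge\tfrac1{12}\min\{1,\|\K\nu\|/\eps\}.
\]
The bound holds already for two points of the segment that depend only on $\mu_0,\nu,\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
By the Cameron--Martin theorem, with $x=\|g-h\|/\eps$,
\begin{equation}\label{eq:tv}
\tfrac13\min\{1,x\}\le d_{\TV}(P_g,P_h)=\Prob(|N(0,1)|\le x/2)\le\min\{1,x\}.
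\end{equation}
Sequential Gram--Schmidt orthogonalization changes neither the experiment nor $\Pi$. We may thus assume that the nonzero vectors among the $e_i=\K\lambda_i$ are orthonormal. If $e_i=0$, then $Y_i=0$ almost surely. For $f\in C(T)$, put $\Pi_if=\sum_{j\le i}\ip{\lambda_j,f}e_j$. Given $Y_0,\dots,Y_i$, the conditional law of $X^\eps$ under $h$ is that of
\begin{equation}\label{eq:cond}
\sum_{1\le j\le i}Y_je_j+(\mathrm{id}-\Pi_i)(h+\eps Z'),
\end{equation}
where $Z'$ is an independent copy of $Z$. This follows by induction. Indeed, $\lambda_{i+1}$ is fixed under the conditioning and annihilates $e_1,\dots,e_i$, and $\ip{\lambda_{i+1},Z'}$ is uncorrelated with $(\mathrm{id}-\Pi_{i+1})Z'$.

(a) By \eqref{eq:cond}, the law of $Y_i$ given the past is $N((e_i,h),\eps^2\|e_i\|^2)$. Multiplying the conditional densities gives the formula, with $\Xi_h(v)=\eps^{-2}\sum_i(e_i,v)(Y_i-(e_i,h))$.

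(b) Use the kernel that returns $\sum_jY_je_j+\eps(\mathrm{id}-\Pi_n)Z'$. Given the observations, its law and the law \eqref{eq:cond} with $i=n$ are the images of $P_0$ and $P_{\Pi^\perp h}$ under the same map. Apply \eqref{eq:tv} and take expectations.

(c) Put $\Lambda(g)=\log(dQ_g/dQ_h)$. By (a),
\[
\Lambda\Bigl(\frac{g+h}2\Bigr)=\frac12\Lambda(g)+\frac{\|\Pi(g-h)\|^2}{8\eps^2}.
\]
Every likelihood ratio has mean one, so Jensen's inequality gives $\E_h\Lambda((\hat g+h)/2)\le\log\#\mathcal N$. For every $g\in\mathcal N$ we also have $\E_h\Lambda(\hat g)\ge\E_h\Lambda(g)\ge-\|g-h\|^2/(2\eps^2)$. These bounds and the identity at $\hat g$ prove (c).

(d) Put $x=\min\{1,\|\K\nu\|/\eps\}$, and choose $\theta\in[0,1]$ with $\theta\|\K\nu\|=\eps x$. By \eqref{eq:tv}, the path laws at $\mu_0$ and $\mu_0+\theta\nu$ are at distance at least $x/3$. By (a) and \eqref{eq:ninth}, the laws of the observations have Kullback--Leibler divergence at most $x^2/18$. Pinsker's inequality bounds their distance by $x/6$. Markov kernels do not increase $d_{\TV}$, so $2\Delta(S;M)\ge x/3-x/6$.
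\end{proof}

\end{document}
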